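# Feedback Delay and the Zero-Error Capacity of Finite-State Additive Noise Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $q$-ary additive channel whose noise is generated by a strongly connected finite-state machine, the zero-error feedback capacity is known to be either zero or $\log q-h$, where $h$ is the topological entropy of the noise. It has also been stated that this capacity vanishes exactly when the capacity without feedback does. We show that this statement is false, give the correct criterion, and determine how far apart the two settings can be. With $s$ states and no state information at either end, the capacity equals $\log q-h$ up to a critical feedback delay and is zero beyond it. For every fixed $q\ge2$, the largest finite critical delay is $2^{\Theta(s^2)}$, and the smallest positive capacity without feedback is $2^{-\Theta(s^2)}$. Both extremes occur for aperiodic channels with feedback capacity arbitrarily close to $\frac12\log q$. We also give a three-state ternary channel with capacity $\log(3/2)$ under every finite delay and zero without feedback.

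## 1 Introduction

Shannon [1] showed that feedback can increase the zero-error capacity $C_0$ of a memoryless channel, but cannot make it positive when it is zero. Bracher and Lapidoth [2] showed that the latter can happen when the encoder knows the channel states in advance. Saberi, Farokhi and Nair [3], [4] studied additive noise generated by a finite-state machine, with no state information at either end. They proved that the zero-error feedback capacity $C_{0f}$ is either zero or $\log q-h$, and that

$$C_0\ge\log q-2h.\tag{1}$$

Theorem 1 of [3] further states that $C_0$ and $C_{0f}$ vanish under the same condition on a *coupled graph*.

In this paper, we show that this condition is correct for $C_0$ but not for $C_{0f}$. The formula $\log q-h$ is unaffected. Since feedback can be indispensable, we then ask how late it may arrive, and how small a positive capacity can be without it. Our main result (Theorem 3) constructs channels, over every alphabet, that are extremal for these two questions up to a constant factor in the exponent.

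The closest earlier work on delay concerns games on automata. Klein and Zimmermann [5] proved exponential upper and lower bounds on the lookahead needed to win such games. From them we take the idea of forcing a player to guess a later letter, or to point out an error in a long word. Checking a computation by comparing letters a fixed distance apart goes back to Meyer and Stockmeyer [6]. These constructions do not apply directly here. A coupled graph is the product of one strongly connected machine with itself, and it starts in an unknown state. Moreover, its exponent $s^2$ has to be obtained from only $s$ states.

Section 2 gives the model and the results. Sections 3 and 4 contain the remaining proofs, Section 5 contains examples, and Section 6 concludes.

Logarithms are in base 2, the alphabet is $\mathcal X=\mathbb Z_q$, and words are added coordinatewise modulo $q$. We write $x_{i:j}$ for $(x_i,\dots,x_j)$.

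## 2 Channel Model and Main Results

The first two definitions are those of [3].

**Definition 1 (Channel).** Let $\mathscr G$ be a strongly connected directed graph on $s$ states, with loops allowed and no parallel edges. Edges carry labels in $\mathcal X$, and the edges leaving a state have distinct labels. The set $\mathcal Z_n$ of *noise words* consists of the labels of all walks of length $n$, from any state. The channel output is $y_{1:n}=x_{1:n}+z_{1:n}$, where every $z_{1:n}\in\mathcal Z_n$ is possible. The topological entropy is $h=\lim_n\frac1n\log|\mathcal Z_n|$. The channel is *aperiodic* if $\mathscr G$ is.

**Definition 2 (Coupled graph).** The vertex set $V$ consists of the ordered pairs of states. Edges $i\to k$ and $i'\to k'$ of $\mathscr G$, labelled $z$ and $z'$, give an edge $(i,i')\to(k,k')$ labelled $z-z'$. For $A\subseteq V$ and a word $d$, let $A\cdot d$ be the set of endpoints of walks that start in $A$ and have label $d$. We write $v\cdot d$ for $\{v\}\cdot d$.

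**Definition 3 (Delayed feedback).** In a code with delay $\Delta\ge1$, the input $x_i$ is a function of the message and $y_{1:i-\Delta}$. The code is *zero-error* if no output is possible under two different messages. The capacity $C_0(\Delta)$ is the supremum of $\frac1n\log M$ over such codes of length $n$ with $M$ messages. A *bit code* is a zero-error code with two messages.

Thus $C_0(1)=C_{0f}$ and $C_0\le C_0(\Delta+1)\le C_0(\Delta)$. Zero-error codes can be concatenated, because every segment of a noise word is a noise word.

A common output $y=x+z=x'+z'$ for two messages corresponds to a walk on the coupled graph labelled $d=x'-x$. Given the two encoders, the initial vertex and $y_{1:t}$ either determine the first $t$ steps of this walk or show that it does not exist. In every bit code constructed below, message 0 sends zeros and message 1 sends $d$, so a common output is $y=z$.

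We first correct the condition for zero capacity.

**Theorem 1.**

(a) $C_0=0$ if and only if every word labels a walk on the coupled graph. Otherwise $C_0\ge2^{-s^2}$.

(b) $C_{0f}=0$ if and only if there is a nonempty $U\subseteq V$ such that $v\cdot a$ meets $U$ for every $v\in U$ and $a\in\mathcal X$. Otherwise there is a bit code with delay 1 and length $s^4$.

**Remark.** The criterion in (a) is from [3], where it is asserted for $C_{0f}$ as well. The argument there extends a walk one edge at a time. However, the walk for a fixed word may depend on the later symbols of that word, and an encoder with feedback chooses those symbols after seeing the earlier noise. Example 1 shows that the two criteria differ.

*Proof.* (a) Two codewords are confusable exactly when their difference labels a walk. If $d$ is a shortest word that labels no walk, then the sets $V\cdot d_{1:t}$, $0\le t\le|d|$, are distinct. Hence $|d|<2^{s^2}$, and the code $\{0,d\}$ has rate at least $2^{-s^2}$.

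(b) Suppose $U$ exists, and fix two messages. Start a walk in $U$. The common output up to time $i-1$ fixes $x_i$ and $x_i'$, and the walk can be extended inside $U$ by an edge labelled $x_i'-x_i$. So the messages are confusable.

Conversely, set $U_0=\emptyset$ and $U_{r+1}=\{v:v\cdot a\subseteq U_r\text{ for some }a\}$. These sets increase and stabilize by $r=s^2$. The complement of the limit has the property required of $U$, unless it is empty. So if no $U$ exists, then $U_{s^2}=V$.

Use one round of length $s^2$ for each possible initial vertex $v_0$. During that round, the encoder computes the current vertex $v$ of the walk from $v_0$, if the walk still exists. It takes the least $r$ with $v\in U_r$ and sends an $a$ with $v\cdot a\subseteq U_{r-1}$. The walk from $v_0$ cannot last through the round. Hence there is no common output. ∎

We next describe the dependence on the delay.

**Theorem 2.** Every channel has a *critical delay* $\Delta^*\in\{0,1,\dots,\infty\}$ such that, for every integer $\Delta\ge1$,

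$$C_0(\Delta)=\begin{cases}\log q-h>0,&\Delta\le\Delta^*,\\ 0,&\Delta>\Delta^*.\end{cases}$$

If $\Delta^*$ is finite, then $\Delta^*<2s^24^{s^2}$. If it is infinite, then every rate below $\log q-h$ is achievable even when the delay is an arbitrary function $o(n)$ of the blocklength $n$.

Our main result shows that the exponents in Theorems 1(a) and 2 have the right order.

**Theorem 3.** Fix $q\ge2$ and $0<\varepsilon<\frac12$. There is $c>0$ such that, for all sufficiently large $s$, each of the following holds for some aperiodic channel with at most $s$ states and $C_{0f}\ge(\frac12-\varepsilon)\log q$:

(a) $C_0=0$ and $2^{cs^2}\le\Delta^*<\infty$;

(b) $C_0=0$ and $\Delta^*=\infty$;

(c) $0<C_0\le2^{-cs^2}$.

**Theorem 4.** For every fixed $q\ge2$, deciding from $\mathscr G$ whether $C_0>0$ is PSPACE-complete. Whether $C_{0f}>0$ can be decided in polynomial time.

**Remarks.**

- The constant $\frac12$ is optimal, since (1) implies $C_{0f}\le\frac12(\log q+C_0)$.
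- By (c), the coefficient 2 in (1) cannot be lowered for any $q$, even among aperiodic channels with $C_0>0$.
- In (a), feedback delayed by $2^{cs^2}$ uses still achieves the full feedback capacity. At some larger delay, one further unit of delay reduces the capacity to zero.
- By (b), $C_0(\Delta)$ need not converge to $C_0$.

## 3 Proof of the Delay Threshold

Call a nonempty family $\mathcal F$ of nonempty subsets of $V$ *$K$-sustaining* if, for every $A\in\mathcal F$ and $d\in\mathcal X^K$, some $v\in A$ satisfies $v\cdot d\in\mathcal F$. We need two lemmas.

**Lemma 1.** If a $K$-sustaining family exists, there is no bit code with delay $2K$. If none exists, there is a bit code with delay $K$ and length $s^22^{s^2}K$.

*Proof.* Let $\mathcal F$ be $K$-sustaining. Fix two encoders with delay $2K$, extended by zeros after the end of the code. Cut their difference into blocks $d^{(1)},d^{(2)},\dots$ of length $K$. The first block does not depend on the output, so we can choose $v_0$ with $v_0\cdot d^{(1)}\in\mathcal F$.

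Suppose a walk has been built up to time $(j-1)K$, ending at $v_{j-1}$ with $v_{j-1}\cdot d^{(j)}\in\mathcal F$. The output so far already fixes $d^{(j+1)}$. Choose $v_j\in v_{j-1}\cdot d^{(j)}$ with $v_j\cdot d^{(j+1)}\in\mathcal F$, and extend the walk to $v_j$. Continuing gives a common output.

Now suppose there is no such family. Let $\mathcal L_0=\{\emptyset\}$. Let $\mathcal L_{r+1}$ consist of the sets $A$ for which some $d\in\mathcal X^K$ has $v\cdot d\in\mathcal L_r$ for all $v\in A$. These families increase and stabilize by $r=2^{s^2}$. The sets outside the limit, if there were any, would form a $K$-sustaining family. Hence $V\in\mathcal L_{2^{s^2}}$.

Use one round of $2^{s^2}$ blocks for each initial vertex $v_0$. At the start of each block the encoder holds a set $A$, initially $V$, that contains the current vertex of the walk from $v_0$ if that walk exists. It takes the least $r$ with $A\in\mathcal L_r$ and sends the corresponding $d$. By the start of the next block it has learned the vertex $v\in A$ at which $d$ began, and it replaces $A$ by $v\cdot d\in\mathcal L_{r-1}$. By the end of the round, the walk from $v_0$ is excluded. ∎

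**Lemma 2.** If a $K$-sustaining family exists for some $K$, then one exists for $K_0=s^24^{s^2}$.

*Proof.* Let $\mathcal F$ be $K$-sustaining. Let $\mathcal H$ consist of all subsets of $V$ that contain $A\cdot u$ for some $A\in\mathcal F$ and some possibly empty word $u$. This family is closed under supersets and under $B\mapsto B\cdot d$.

Take $B\supseteq A\cdot u$ and an infinite word $d$. Applying the sustaining property to successive blocks of $ud$ gives an infinite walk from $A$. At each block boundary, the image of its vertex under the next block lies in $\mathcal F$. Its vertex $v$ at time $|u|$ lies in $B$. Thus $B\ne\emptyset$, and

$$v\cdot d_{1:t}\in\mathcal H\quad\text{for some }v\in B\text{ and some }t.\tag{2}$$

We claim that if $B_1\cup B_2\in\mathcal H$ and $|d|=4^{s^2}$, then $B_1\cdot d$ or $B_2\cdot d$ lies in $\mathcal H$. Otherwise, neither member of any pair $(B_1\cdot d_{1:t},B_2\cdot d_{1:t})$, $0\le t\le|d|$, lies in $\mathcal H$. Two of these pairs coincide. Repeating the segment between them forever gives an infinite word that contradicts (2).

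Finally, take $B\in\mathcal H$ and $|d|=K_0$, and cut $d$ into $s^2$ equal pieces. Maintain a subset of $B$ whose image under the pieces read so far lies in $\mathcal H$. While this subset has more than one element, split it into two nonempty parts, and use the claim on the next piece to keep one part. At the end it is a singleton. So $\mathcal H$ is $K_0$-sustaining. ∎

Define $\Delta^*$ as the supremum of the delays that admit a bit code, or 0 if there are none.

### 3.1 Converse

For $\Delta>\Delta^*$ the capacity is zero by definition. For any delay we use the counting argument of [3]. Under a fixed message, distinct noise words give distinct outputs, so $M|\mathcal Z_n|\le q^n$. Submultiplicativity gives $|\mathcal Z_n|\ge2^{nh}$. Hence $C_0(\Delta)\le\log q-h$.

### 3.2 Achievability

We use the standard method of sending a list code and resolving the list through feedback; see [7], [8]. Suppose a bit code with delay $\Delta$ and length $\ell$ exists. By the converse, $\log q-h>0$.

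Fix $0<R<\log q-h$ and draw $M=\lceil2^{nR}\rceil$ independent uniform codewords. The probability that some output is consistent with $\Lambda$ or more of them is at most

$$q^n\bigl(M|\mathcal Z_n|/q^n\bigr)^\Lambda.$$

This is below 1 for a suitable constant $\Lambda$ and all large $n$. Fix a codebook in which every such list has fewer than $\Lambda$ entries.

The encoder sends its codeword and waits $\Delta$ uses, after which both ends know the list. It then sends the position of the message in the list by repeated use of the bit code. The total length is $n+\Delta+\ell\lceil\log\Lambda\rceil$, so $C_0(\Delta)=\log q-h$.

If $\Delta^*\ge2K_0$, Lemma 1 excludes a $K_0$-sustaining family. Lemma 2 then excludes a $K$-sustaining family for every $K$. By Lemma 1, every delay $\Delta$ admits a bit code with $\ell=s^22^{s^2}\Delta$. Thus $\Delta^*=\infty$, and the overhead above is $O(\Delta)$, which is negligible for $\Delta=o(n)$. This proves Theorem 2. ∎

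## 4 Proof of the Lower Bounds

The idea is to let the two noise sequences count modulo $\nu$ and $\nu+1$. Each needs only $O(\nu)$ states, but together they measure a distance of $\nu(\nu+1)$. This is enough to check a binary counter with about $\nu^2$ digits.

### 4.1 From automata to channels

**Definition 4 (Timer automaton).** A timer automaton has a finite set of control states, one of them called *idle*, and a finite alphabet $\Sigma$ containing a start letter $\triangleright$. It has a finite set of *rules* $(\kappa,\sigma,\rho,\kappa',r)$, where $\kappa,\kappa'$ are control states, $\sigma\in\Sigma$ and $\rho,r\in\{0,1\}$.

For a period $L$, a configuration is a pair $(\kappa,t)$ with $t\in\mathbb Z_L$. The timer *rings* if $t+1=0$. The rule above applies to $(\kappa,t)$ on letter $\sigma$ when $\rho$ indicates whether the timer rings. It leads to $(\kappa',0)$ if $r=1$ (a *reset*), and to $(\kappa',t+1)$ otherwise. Several rules, or none, may apply.

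*Home* is the configuration $(\text{idle},0)$. An extra letter $\star\notin\Sigma$ takes every configuration home.

**Lemma 3.** Fix $q\ge2$, $0<\varepsilon<\frac12$ and a timer automaton. There are constants $b,\gamma$ and a map $\pi:\mathcal X^b\to\Sigma\cup\{\star\}$ with $\pi(0)=\triangleright$ for which the following holds. For every $\nu\ge2$ and period $L=\nu(\nu+1)$, there is an aperiodic channel with at most $\gamma\nu$ states and $h\le(\frac12+\varepsilon)\log q$ that has two properties.

(i) Every run from home on $\pi(e_1),\pi(e_2),\dots$ lifts to a walk on the coupled graph labelled $e_1e_2\cdots$. The lift can be built one block at a time.

(ii) Let $u\in\Sigma^J$, $J\ge1$, and let $f$ map rules to letters of $\Sigma$. Suppose that no run, from any configuration, reads $u$ followed by $f(\tau)$, where $\tau$ is the first rule of the run. Then there is a bit code with delay $J$. If $f$ is constant, this code needs no feedback.

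*Proof.* **Names and escapes.** A *move* is a rule together with two bits $\rho_1,\rho_2$ whose product is the rule's bit $\rho$. Choose the least even $k$ such that $q^{k/2}$ exceeds 3, $|\Sigma|$ and the number of moves. Write $\mathcal X^k=\Gamma\times\Gamma$ with $\Gamma=\mathcal X^{k/2}$, and fix distinct nonzero $\alpha_1,\alpha_2,\alpha_3\in\Gamma$.

Give each move its own *name* $(\alpha_3,y)$ with $y\ne\alpha_1$. Put

$$E_1=\{(x,\alpha_1):x\ne\alpha_1\},\qquad E_2=\{(\alpha_1,y):y\in\Gamma\}\cup\{(\alpha_2,y):y\ne\alpha_1\}.$$

The set of names, $E_1$ and $E_2$ are pairwise disjoint and avoid zero. Also, $E_1-E_2$ contains every nonzero element of $\mathcal X^k$. The first part of $E_2$ gives all differences with nonzero first coordinate. The second part, subtracted from $(\alpha_2,\alpha_1)$, gives the rest.

**Blocks.** Let $m=\lceil k/\varepsilon\rceil\ge k+2$ and $b=2m+k+2\le3m$. Number the positions of a block $0,\dots,b-1$, and put

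$$N_1=\{1,\dots,m\}\cup\{2m+1\},\qquad N_2=\{0\}\cup\{m+1,\dots,2m\}.$$

A block has *type* $j$ if it vanishes on $N_j$. The remaining $k$ positions, outside $N_1\cup N_2$, form the *shared field*. Positions $m+1,\dots,m+k$ form the *letter field*. Modulo $b$,

$$N_2-N_1=\mathbb Z_b\setminus\{0\},\qquad N_1-N_1=N_2-N_2=\mathbb Z_b.\tag{3}$$

Indeed, $N_2-N_1$ contains $[1,2m-1]$ and $[-m,-1]$. Each $N_j-N_j$ contains $\pm[0,m-1]$ and $\pm[m+1,2m]$. These intervals cover the stated sets because $2m+2\le b\le3m$.

Fix a surjection $\pi_0:\mathcal X^k\to\Sigma$ with $\pi_0(0)=\triangleright$. If the shared field of a block $e$ is zero, let $\pi(e)$ be $\pi_0$ of its letter field. Otherwise let $\pi(e)=\star$.

**The machine.** Put $\nu_1=\nu$ and $\nu_2=\nu+1$. An *anchor* of type $j\in\{1,2\}$ is a triple $(j,\kappa,t)$ with $t\in\mathbb Z_{\nu_j}$. The home of type $j$ is $(j,\text{idle},0)$. Anchors are joined by three kinds of arcs, labelled by words.

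- *Move arcs.* Take a move whose rule starts at $\kappa$ and whose bit $\rho_j$ indicates whether $t+1=0$ in $\mathbb Z_{\nu_j}$. Each type-$j$ block carrying its name in the shared field labels an arc from $(j,\kappa,t)$. For $j=1$ we also require that $\pi_0$ of the letter field be the rule's letter. The arc leads to $(j,\kappa',0)$ or $(j,\kappa',t+1)$, as the rule prescribes.
- *Escape arcs.* Each type-$j$ block with shared field in $E_j$ labels an arc from every type-$j$ anchor to its home.
- *Jumps.* One arc labelled by $3b$ zeros leads from home 1 to home 2. One labelled by $3b+1$ zeros leads back.

Discard the anchors that are unreachable from the homes. Escapes and jumps make the rest strongly connected. The labels leaving an anchor are distinct, and none is a prefix of another.

The states of $\mathscr G$ are the pairs consisting of an anchor and a nonempty prefix of a label leaving it. An edge appends one symbol and is labelled by that symbol. After a complete label, it begins a label at the target anchor.

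This graph satisfies Definition 1 and has at most $\gamma\nu$ states for a constant $\gamma$. It has closed walks of lengths $b$ and $6b+1$, so it is aperiodic. Each anchor has at most $q^{m+k+1}$ arcs, counting its jump if it has one, and all have length at least $b$. Hence

$$h\le\frac{m+k+1}{2m+k+2}\log q\le\Bigl(\frac12+\varepsilon\Bigr)\log q.$$

By the Chinese remainder theorem, a configuration $(\kappa,t)$ corresponds to the pair of anchors $(j,\kappa,t\bmod\nu_j)$, $j=1,2$. The timer rings exactly when $t+1$ vanishes modulo both $\nu_1$ and $\nu_2$.

**Proof of (i).** Start at the two homes. Given a block $e$, let $z$ be of type 1 and equal to $e$ on $N_2$. Let $z'$ be of type 2 and equal to $-e$ on $N_1$.

If $\pi(e)\in\Sigma$, put in both shared fields the name of the move formed by the run's rule and the correct bits $\rho_1,\rho_2$. If $\pi(e)=\star$, use elements of $E_1$ and $E_2$ whose difference is the shared field of $e$. In both cases $z-z'=e$, and the two arcs lead to the anchors of the next configuration.

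**Proof of (ii).** Represent each letter by a block with zero shared field, a suitable letter field, and ones elsewhere. The word $d$ consists of $4b$ ones, then one *trial* for each sign $\eta\in\{+1,-1\}$ and phase $\phi\in\mathbb Z_b$, and then $3b$ ones.

A trial sends ones until the next time is $\phi$ modulo $b$. It then sends $\eta$ times the $J+1$ blocks representing $u\,f(\tau)$. Here $\tau$ is the rule named in the shared field of the output during the first of these blocks, or a fixed rule if that field is not a name. Delay $J$ suffices for this, since $bJ+1-J\ge b$.

Suppose there is a common output, so $y=z$ and $z-z'=d$. We first show that the two noise walks are aligned.

The word $d$ has no run of $m$ zeros. Any $3b$ consecutive noise symbols contain a complete block or $b$ symbols of one jump, and hence contain a run of $m$ zeros. It follows that neither walk spends $3b$ consecutive uses in a jump. So, outside the first $3b$ and last $3b$ uses, neither walk is in a jump. On this middle interval the walks have fixed types $j,j'$, and their blocks begin at fixed phases $\phi,\phi'$.

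The middle interval begins with $b$ ones, during which $z$ and $z'$ never vanish together. Thus $\phi+N_j$ and $\phi'+N_{j'}$ are disjoint. By (3), $j\ne j'$ and $\phi=\phi'$.

Consider the trial with this phase, and with $\eta=+1$ if $j=1$ and $\eta=-1$ otherwise. In each of its blocks, the type-1 noise minus the type-2 noise represents the intended letter. The two shared fields are therefore equal. By disjointness, both walks use move arcs with the same name. The letter field shows that this move reads the intended letter.

The walks thus trace a run of the automaton, and the encoder reads its first rule $\tau$ correctly from $y=z$. This run reads $u\,f(\tau)$, a contradiction. ∎

### 4.2 Proof of Theorem 3

**The counter.** Use the letters $\mathtt0,\mathtt1,\mathtt c,\#$, where $\mathtt c$ denotes a zero digit that passes on a carry. Define $F(a,p)$ by the following table, in which $\dagger$ denotes overflow.

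| | $p\in\{\mathtt0,\mathtt1\}$ | $p\in\{\mathtt c,\#\}$ |
|---|---|---|
| $a\in\{\mathtt0,\mathtt c\}$ | $\mathtt0$ | $\mathtt1$ |
| $a=\mathtt1$ | $\mathtt1$ | $\mathtt c$ |
| $a=\#$ | $\#$ | $\dagger$ |

Put $w_i=\mathtt0$ for $-L<i<0$, $w_0=\#$, and $w_i=F(w_{i-L},w_{i-1})$ for $i\ge1$. This lists the successive values of a binary counter with $L-1$ digits, least significant first, separated by $\#$. The first overflow occurs at

$$T=L2^{L-1}\ge2^{\nu^2}.$$

**The automaton.** Let $\Sigma=\{\triangleright,\mathtt0,\mathtt1,\mathtt c,\#,\dagger_0,\dagger_1\}$, where both $\dagger_0$ and $\dagger_1$ are said to match $\dagger$. Fix $G=\{0,1\}$ or $G=\{0\}$. A control state is idle or *active*. An active state stores a guess $g\in G$, two counter letters $a,p$, and whether a check has yet been made. The rules are as follows.

1. On $\triangleright$, from any state, choose $g\in G$, become active with $a=p=\#$ and no check made, and reset the timer. On other letters of $\Sigma$, idle stays idle.
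2. In an active state, a letter other than $\triangleright$ is *checked* if the timer rings. If it does not ring and no check has been made, the automaton may choose to check the letter. In that case it first sets $a=\mathtt0$ and resets the timer.
3. If a checked letter does not match $F(a,p)$, become idle.
4. Otherwise, whether or not the letter was checked, $\dagger_g$ has no rule and $\dagger_{1-g}$ leads to idle. Any other letter is stored in $p$, and also in $a$ if it was checked.

These rules do not depend on $L$. After a $\triangleright$, the automaton selects some $i_0\in\{1,\dots,L\}$ and checks positions $i_0,i_0+L,\dots$. If the letters before position $i\le T$ agree with $w$, a check at position $i$ compares the letter there with $w_i$. This gives two facts.

**(P1)** No run reads $\triangleright w_{1:T-1}\dagger_g$, where $g$ is the guess made at the $\triangleright$. Indeed, no check fails, so the run is still active at the last letter.

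**(P2)** Given the $T$ letters following a $\triangleright$, the automaton can choose its rules so that, within those letters, it becomes idle or reads another $\triangleright$. The only exception is when $G=\{0\}$ and the letters are $w_{1:T-1}\dagger_0$.

To see (P2), suppose first that the letters match $w_{1:T}$. Then choose $g$ different from the last subscript. Otherwise let $i$ be the first mismatch. If that letter is $\triangleright$ or $\star$, nothing is needed. If it is any other letter, choose $i_0\equiv i\pmod L$.

**Part (a).** Take $G=\{0,1\}$. By (P1) and Lemma 3(ii), with $u=\triangleright w_{1:T-1}$, we have $\Delta^*\ge T$.

Now fix two encoders with delay $b(T+1)$, extended by zeros. Once a common output has been built for $j-1$ blocks, their differences in blocks $j,\dots,j+T$ are fixed. Thus, at each $\triangleright$, the next $T$ letters are known before any choice is made. By (P2), a run from home can be continued forever, and Lemma 3(i) turns it into a common output. Hence

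$$T\le\Delta^*<b(T+1),$$

and in particular $C_0=0$.

**Part (b).** Take $G=\{0,1\}$ and remove all checks. On any finite sequence of letters, choose each guess to differ from the subscript of the next letter $\dagger_0$ or $\dagger_1$, if there is one. This gives a run, so Lemma 3(i) and Theorem 1(a) give $C_0=0$. Lemma 3(ii), with $u=\triangleright\mathtt0^{J-1}$ for arbitrary $J$, gives $\Delta^*=\infty$.

**Part (c).** Take $G=\{0\}$, with checks. By (P1) and Lemma 3(ii), with $f$ constantly $\dagger_0$, we have $C_0>0$.

Consider a zero-error code without feedback. By concatenating it with itself, we may assume that its length is $jbT$. Suppose two codewords agree on blocks $1,T+1,\dots,(j-1)T+1$. Since $\pi(0)=\triangleright$, every $T$ consecutive letters of their difference, extended by zeros, include a $\triangleright$. The exception in (P2) never occurs, so the codewords are confusable by Lemma 3(i). There are therefore at most $q^{jb}$ codewords, and

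$$C_0\le\frac{\log q}{T}.$$

All three channels have a bit code with delay 1. By Theorem 2, $C_{0f}=\log q-h\ge(\frac12-\varepsilon)\log q$. Taking $\nu=\lfloor s/\gamma\rfloor$, with $\gamma$ the largest of the three constants, completes the proof. ∎

### 4.3 Proof of Theorem 4

The sets $U_r$ in the proof of Theorem 1 can be computed in polynomial time, which decides whether $C_{0f}>0$. To decide whether $C_0>0$, guess a word $d$ symbol by symbol, store $V\cdot d$, and accept if it becomes empty. By Savitch's theorem, the problem is in PSPACE.

For hardness, we use the PSPACE-completeness of deciding whether a nondeterministic finite automaton accepts every binary word [6]. We may assume that it has one initial state and at least one transition from every state on each letter.

Add an idle state and letters $\triangleright,\dagger$, and ignore the timer. On $\triangleright$, every state goes to the initial state. On $\dagger$, accepting states become idle and the other original states have no rule. Idle stays idle except on $\triangleright$.

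If a word $u'$ is rejected, Lemma 3(ii) with $u=\triangleright u'$ gives $C_0>0$. If every word is accepted, every letter sequence has a run from home, so $C_0=0$. Take $\nu=2$ and $\varepsilon=\frac14$. Then $b=O(k)$, and $q^k$ is polynomial in the size of the automaton. So the channel can be constructed in polynomial time. ∎

## 5 Examples

**Example 1.** Let $q=3$, and let the noise be any word avoiding $10$, $21$ and $22$. The state is the last noise symbol, so there are three states. Every symbol has exactly two permitted predecessors, which gives $h=1$.

Any two 2-element subsets of $\mathbb Z_3$ have difference set $\mathbb Z_3$. For any word $d$, we can therefore choose noise words with $z-z'=d$ by working backwards from the last symbol. Hence $C_0=0$, and Theorem 1 of [3] would give $C_{0f}=0$.

However, there is a bit code for every delay $\Delta$. Requiring both $z'$ and $z=z'+d$ to be noise words leaves the following possibilities.

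| $(d_i,d_{i+1})$ | possible $z'_iz'_{i+1}$ |
|---|---|
| $(1,2)$ | 00, 02, 11, 20 |
| $(2,1)$ | 02, 11, 12, 20 |
| $(1,1)$ | 00, 01, 12, 20 |
| $(1,0)$ | 01, 02, 20 |
| $(0,1)$ | 00, 01, 02, 11 |

Let $d$ begin with 1, followed by $\Delta$ copies of 21. By the first two rows, each copy preserves both $\{0,2\}$ and $\{1,2\}$ as sets of possible values of $z'$. By the end of this prefix the encoder knows $z'_1=y_1-1$. It therefore knows one of these two sets that contains the current value.

For $\{1,2\}$ it continues with 11010, under which the possible values evolve as

$$\{1,2\}\to\{0,2\}\to\{0,1\}\to\{1,2\}\to\{1\}\to\emptyset.$$

For $\{0,2\}$ it continues with 1010 and one padding symbol. No common output remains. By Theorem 2,

$$C_0=0,\qquad C_0(\Delta)=\log(3/2)\quad\text{for every }\Delta\ge1.$$

**Example 2.** Examples 1 and 2 of [3] bound the length of runs of errors. For $q=2$, state 0 has outgoing edges with both labels, and every state has an edge to state 0. The pairs with at least one coordinate equal to 0 thus form a set $U$ as in Theorem 1(b). The conclusion $C_{0f}=0$ drawn there remains valid.

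## 6 Conclusion

For finite-state additive noise, feedback can make the zero-error capacity positive, and it retains its full value up to a critical delay. For every fixed alphabet, the largest finite critical delay and the reciprocal of the smallest positive $C_0$ both grow as $2^{\Theta(s^2)}$.

The constants in these exponents remain open, as does the capacity when the delay is a fixed fraction of the blocklength.
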